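# The Limits of Price Coordination for Capacitated Inventory Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer whose $N$ products share storage and inbound capacity, and whose buying policies see only their own data and a short broadcast from a coordinator. Two questions motivate the work: (1) how much profit does this architecture give up against an optimal planner that sees and controls everything, and (2) what does the coordinator need to announce? We determine the exponent of the loss for independent products, allowing heterogeneity, arbitrary dependence over time, random lead times and any capacity curve. First, for a fixed horizon, $O(\log N)$ bits per period bring the total loss down from order $\sqrt N$ to $\tilde O(N^{1/4})$. The mechanism uses martingale price forecasts and needs no non-degeneracy, uniqueness or strong concavity assumption. Second, no coordinator sending $N^{o(1)}$ bits improves the exponent $1/4$, even with three periods. Third, if the capacity plan is subject to revisions of size $\Delta\le N$, the optimal loss is $(\sqrt N+\Delta)^{1/2}$ up to subpolynomial factors. Finally, buyers that treat a point forecast of prices as certain can lose order $\sqrt N$, however that forecast is produced.

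## 1 Introduction

A large retailer does not solve one dynamic program for its whole catalog. It runs a separate buying policy for each product and steers these policies by charging for shared resources. Eisenach et al. (2024) developed this design for learned policies. Their *neural coordinator* observes the population and announces current and forecast capacity prices, and each buying policy combines the announcements with features of its own product. In their backtests, this system outperforms a base stock policy steered by model predictive control (MPC), and its price forecasts appear to be martingales.

A backtest compares particular systems. It cannot show how far the best system of this kind is from the best policy of any kind. Lagrangian methods give a loss of order $\sqrt N$, which is the size of the random fluctuations in aggregate load. For independent products, that guarantee is already available without a coordinator that reacts to them. To understand what the coordinator contributes, one must compare with the true optimum at a finer scale. We address the following questions.

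First, how well can a short broadcast do? We construct a coordinator that sends two vectors per period, each with one $O(\log N)$-bit entry per constraint and one for profit. Its loss is at most $\mathrm{poly}(T)\,N^{1/4}(\log N)^{3/4}$ over $T$ periods (Theorem 1). The bound is uniform over capacity curves and product distributions, and it does not depend on the size of a product's state space.

Second, would a more expressive coordinator do better? Every $B$-bit coordinator loses $\Omega(N^{1/4}/(B+2)^7)$ on a suitable three-period instance, for $B$ up to a small power of $N$ (Theorem 2). The worst-case exponent therefore falls from $1/2$ to $1/4$ over the first $\Theta(\log N)$ bits, and it stays there until the messages have polynomial length.

Third, what happens when the capacity plan changes during the horizon? Eisenach et al. leave this as future work. Both theorems cover it: revisions of size $\Delta$ change the answer to $(\sqrt N+\Delta)^{1/2}$. Thus *the loss from decentralization is the square root of the aggregate uncertainty*.

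Finally, we show that the buying policies must account for the randomness of future prices. If they optimize against a single announced price path, the worst-case loss remains of order $\sqrt N$ (Proposition 2).

These results concern information. We take the distributions as known, and we do not claim an efficient algorithm for computing or learning the mechanism.

## 2 Background and Related Work

#### Inventory Control

Madeka et al. (2022) formulate inventory management as an interactive decision process (IDP) driven by exogenous data. Eisenach et al. (2024) add capacity constraints and a coordinator, and prove a backtesting bound for independent products under a robustness assumption. Wang et al. (2026) study empirically which population summaries a learned coordinator should use. None of these works bounds the distance to the centralized optimum.

#### Weakly Coupled Control

Lagrangian decomposition of stochastic control problems is developed by Whittle (1988) and Adelman and Mersereau (2008). Brown and Zhang (2022) allow a public signal, and Brown and Zhang (2025) obtain an $O(\sqrt N)$ loss for heterogeneous subproblems. Better rates are known when the fluid relaxation is non-degenerate (Zhang and Frazier, 2021).

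The closest result without non-degeneracy is that of Yan, Wang and Ying (2025). They obtain a polylogarithmic total loss for identical finite-state arms with a unique fluid solution, with constants that depend on the instance. In their setting the whole population state has a short description. We borrow their idea of optimizing in a Gaussian model. Our model tracks only aggregate outcomes, and its covariance depends on the chosen policies, since we have no unique fluid solution to expand around. Jackson and Lacker (2023) compare distributed and full-information control for couplings with bounded second derivatives, a condition that fails at a capacity limit.

#### Coordination Mechanisms

Our communication model is a dynamic version of the *coordination complexity* of Cummings et al. (2016). They show that rounded, regularized prices coordinate a static separable convex program, with a message length logarithmic in the inverse error. Theorem 2 shows that this fails once there are three periods. Our balancing step uses smoothed tie-breaking in the spirit of their regularization. We also use the principle that a short message can create only a small bias (Russo and Zou, 2016).

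#### Mathematical notation

We write $|\cdot|$ for the Euclidean norm and $(x)_+=\max(x,0)$. In Sections 3–6, $\lesssim$ and $O(\cdot)$ hide a factor that is a fixed polynomial in the horizon $T$ and the dimension $d$. In Section 7 all constants are absolute.

## 3 Weakly Coupled Convex Decision Problems

We first describe the general problem for which the upper bound holds.

There are private exogenous processes $\xi^i=(\xi^i_1,\dots,\xi^i_T)$ for $i=1,\dots,N$, where $N\ge2$, and a public process $\omega$. These $N+1$ processes are mutually independent. Each may depend arbitrarily on its own past. They take finitely many values, and no bound depends on how many. The period-$t$ values are revealed at the start of period $t$.

Product $i$ makes decisions $x^i=(x^i_1,\dots,x^i_T)$, which must lie in a finite-dimensional compact convex set $\mathcal X^i(\xi^i)$. We assume that some non-anticipating rule achieves this. Its *outcome* $X^i\in\mathbb R^d$ is an affine function of $x^i$, with coefficients depending on $\xi^i$, and satisfies $|X^i|\le1$. The objective is
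$$
\mathbb E\,\Psi\Big(\sum_i X^i-K(\omega)\Big),
$$
where $\Psi:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz. Let $J^*$ be its maximum over *centralized* policies, whose period-$t$ decisions may use all of $(\xi_{\le t},\omega_{\le t})$. Define
$$
\Delta=\mathbb E|K-\mathbb EK|,\qquad A=\sqrt{N\log N}+\Delta .
$$
We call $\Delta$ the *revision size*. It is zero when $K$ is known in advance.

**Definition.** In a *$B$-bit mechanism*, the coordinator observes $(\xi_{\le t},\omega_{\le t})$ and broadcasts one of at most $2^B$ messages in period $t$. Product $i$ then chooses $x^i_t$ using $\xi^i_{\le t}$, $\omega_{\le t}$ and the messages so far. The rules may depend on the instance and may use shared or private randomness. The *loss* of the mechanism is $J^*$ minus its objective value.

Any coordinator that announces prices and forecasts at finite precision is a mechanism in this sense.

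## 4 IDP Construction and Capacity Constraints

#### External Processes

For product $i$, the variable $\xi^i_t$ contains the demand $D^i_t$, the discounted selling price $p^i_t$ and the discounted cost $c^i_t$. It reveals which of the lead times $v^i_k\ge0$, $k\le t$, end in period $t$, and it may contain any other features. The product has storage weight $w^i$ and inbound weight $u^i$. Demands, prices, costs, weights and initial inventories lie in $[0,1]$.

#### Control Processes and Inventory Evolution

The product chooses an order $a^i_t\in[0,1]$ and sales $y^i_t$, subject to
$$
J^i_t=\sum_{k\le t}a^i_k\mathbf 1\{v^i_k=t-k\},\qquad 0\le y^i_t\le\min(D^i_t,\ I^i_{t-1}+J^i_t),\qquad I^i_t=I^i_{t-1}+J^i_t-y^i_t .
$$

#### Optimization Problem

The storage and inbound limits $K^1_t,K^2_t\ge0$ are functions of $\omega_{\le t}$. We combine the two quantities backtested by Eisenach et al., profit and capacity violation, using an overflow charge $\rho\ge0$:
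$$
\mathbb E\Big[\sum_{i,t}(p^i_ty^i_t-c^i_ta^i_t)-\rho\sum_t\Big(\sum_iw^iI^i_t-K^1_t\Big)_+-\rho\sum_t\Big(\sum_iu^iJ^i_t-K^2_t\Big)_+\Big].
$$
Let $X^i$ list the product's profit and its $2T$ capacity loads. After rescaling, this is a problem of Section 3 with $d=2T+1$.

**Remark (Forced sales).** Treating sales as a decision makes the problem convex. Suppose discounted selling prices never increase along a sample path. Keeping the orders fixed and always selling as much as possible then weakly raises all cumulative sales, and hence revenue, and weakly lowers all inventories. In that case our bounds also hold when sales are forced to equal $\min(D^i_t,I^i_{t-1}+J^i_t)$.

## 5 Constructing the Coordinator

We first solve a model in which aggregate fluctuations are replaced by public signals independent of the products. We then generate those signals from the actual fluctuations. Throughout Sections 5 and 6 we may assume that $N$ exceeds a suitable polynomial in $T$ and $d$, because every feasible policy loses at most $2N$.

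### 5.1 Two Probabilistic Tools

The first tool is the central limit theorem of Valiant and Valiant (2010).

> A sum of $n$ independent mean-zero vectors in $\mathbb R^k$, each of norm at most $\beta$, can be coupled with a Gaussian vector of the same mean and covariance so that their expected distance is at most $C\beta k(1+\log n)$. Here $C$ is an absolute constant.

The second is a standard maximal inequality.

**Lemma 1.** *Let $\xi^1,\dots,\xi^N$ be independent, and let $|f_i(\xi^i,z)|\le b$ for all $z$ in a finite set $\mathcal Y$. For $0<s\le1/b$, put $W(z)=\sum_i(f_i-\mathbb Ef_i-s\,\mathbb Ef_i^2)$, with expectations taken at fixed $z$. Then*
$$
\mathbb P\big(\max_zW(z)>\tau\big)\le|\mathcal Y|e^{-s\tau},\qquad \mathbb E\max_zW(z)\le s^{-1}\log|\mathcal Y| .
$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb Ee^{sW(z)}\le1$. Sum over $z$ and apply the inequalities of Markov and Jensen. ∎

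### 5.2 An Equilibrium with Public Signals

#### Signals

Cut $\mathbb R$ into $N$ intervals of equal standard Gaussian mass, and map each interval to its conditional mean. Applying this map to each coordinate defines $q:\mathbb R^d\to\mathcal Z$, where $|\mathcal Z|=N^d$. For $\gamma\sim\mathcal N(0,I)$, the vector $q(\gamma)$ is uniform on $\mathcal Z$, and
$$
\mathbb E[\gamma\mid q(\gamma)]=q(\gamma),\qquad \mathbb E|\gamma-q(\gamma)|^2\lesssim\frac{\log N}{N}.\tag{1}
$$
For the second bound, the bounded intervals have total length at most $2\sqrt{2\log N}$, and the two tails carry second moment $O(\log N/N)$.

Let $\mathbb Q$ be the law under which $\zeta_1,\dots,\zeta_T$ are independent, uniform on $\mathcal Z$, and independent of $(\xi,\omega)$. The *public history* is $h_t=(\omega_{\le t},\zeta_{\le t})$.

#### Plans

A *plan* for product $i$ is a feasible rule in which $x^i_t$ depends on $(\xi^i_{\le t},h_t)$. Given a plan for each product, define
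$$
M^i_{s,t}=\mathbb E^{\mathbb Q}[X^i\mid\xi^i_{\le s},h_t],\qquad \bar X_t=\sum_iM^i_{0,t},
$$
$$
Z^i_t=M^i_{t,t-1}-M^i_{t-1,t-1},\qquad g^i_t=M^i_{t,t}-M^i_{t,t-1},\qquad S_t=\sum_iZ^i_t .
$$
Thus $Z^i_t$ is the revision of the product's outcome forecast due to its own news, and $g^i_t$ is the further revision due to public news. Both have norm at most 2.

Fix $\sigma^2=c_0d\sqrt{NTd\log N}$ for a large absolute constant $c_0$. The model's aggregate outcome is
$$
Y=\bar X_T+\sum_t\Sigma_t^{1/2}\zeta_t,\qquad\text{where}\quad \Sigma_t=\sigma^2I+\sum_i\mathbb E^{\mathbb Q}[Z^i_tZ^{i\top}_t\mid h_{t-1}].
$$
It is a function of $h_T$ alone.

#### Prices

A *price rule* is a function $\lambda$ of $h_T$ with values in the unit ball of $\mathbb R^d$. Put
$$
m_t=\mathbb E^{\mathbb Q}[\lambda\mid h_t],\qquad \Gamma_t=\mathbb E^{\mathbb Q}[\lambda\zeta_t^\top\mid h_{t-1}]\,\Sigma_t^{-1/2},\qquad \eta^i=\sum_t\Gamma_tZ^i_t .
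$$
Here $m_t$ is the price forecast. The small adjustment $\eta^i$ charges product $i$ for its contribution to aggregate risk. Plans and a price rule form an *equilibrium* if:

- **(E1)** on every public path, $\lambda$ is a supergradient of $\Psi$ at $Y-K$;
- **(E2)** each product's plan maximizes $\mathbb E^{\mathbb Q}\langle\lambda+\eta^i,X^i\rangle$, with $\lambda$ and $\eta^i$ held fixed.

For an equilibrium, write
$$
\hat J=\mathbb E^{\mathbb Q}\Psi(Y-K),\qquad \bar c=\hat J-\mathbb E^{\mathbb Q}\langle\lambda,Y\rangle,\qquad V_0=\sum_i\mathbb E^{\mathbb Q}\langle\lambda+\eta^i,X^i\rangle .
$$

**Lemma 2.** *An equilibrium exists. It satisfies*
$$
|\eta^i|\le1,\qquad \sum_i\mathbb E^{\mathbb Q}\big[|\eta^i|^2\mid h_T\big]\le Td,\qquad V_0\le\hat J-\bar c+Td\sigma .
$$

*Proof.* Plans and price rules form a nonempty compact convex set of finite dimension. Since $\Sigma_t\succeq\sigma^2I$, the quantities $Y$ and $\eta^i$ depend continuously on them. Conditions (E1) and (E2) therefore define a correspondence with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

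By (1), the covariance of $\zeta_t$ is at most $I$. Hence $\Gamma_t\Sigma_t^{1/2}$ has operator norm at most 1, and $\Gamma_t$ has operator norm at most $1/\sigma$. This gives $|\eta^i|\le2T/\sigma\le1$.

For fixed $h_T$, the vectors $\Gamma_tZ^i_t$ are martingale differences in $t$. The sum in the second claim is thus at most $\sum_t\operatorname{tr}(\Gamma_t\Sigma_t\Gamma_t^\top)\le Td$.

Finally, $\mathbb E^{\mathbb Q}\langle\Gamma_tZ^i_t,X^i\rangle=\mathbb E^{\mathbb Q}\langle\Gamma_tZ^i_t,Z^i_t\rangle$, so
$$
V_0=\mathbb E^{\mathbb Q}\langle\lambda,\bar X_T\rangle+\sum_t\mathbb E^{\mathbb Q}\operatorname{tr}\big(\Gamma_t(\Sigma_t-\sigma^2I)\big)=\mathbb E^{\mathbb Q}\langle\lambda,Y\rangle-\sigma^2\sum_t\mathbb E^{\mathbb Q}\operatorname{tr}\Gamma_t .
$$
The last term has absolute value at most $Td\sigma$. ∎

We fix an equilibrium from now on. The quantities above become fixed functions of the histories, which we also evaluate in the actual system.

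### 5.3 Generating the Signals

Expectations without a superscript refer to the actual system. Let $\mathcal F_t$ contain all exogenous data and all auxiliary randomness used through period $t$. Auxiliary randomness is independent of the exogenous processes. In particular, $\xi^1_t,\dots,\xi^N_t,\omega_t$ are independent given $\mathcal F_{t-1}$.

The mechanism uses the next lemma with $Z^{*i}_t=0$. The general form is needed to bound $J^*$.

**Lemma 3.** *Let $Z^{*i}_t$ be functions of $(\xi_{<t},\omega_{<t},\xi^i_t)$ with norm at most 2 and mean zero given $(\xi_{<t},\omega_{<t})$. Put $S^*_t=\sum_iZ^{*i}_t$. One can generate each $\zeta_t$ from $\mathcal F_{t-1}$, $\xi_t$ and fresh randomness so that:*

1. *given $\mathcal F_{t-1}$, the signal $\zeta_t$ is uniform on $\mathcal Z$, and $(\xi_t,\zeta_t)$ is independent of $\omega_t$;*
2. *$\mathbb E|S_t-\Sigma_t^{1/2}\zeta_t|\lesssim\sigma$;*
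3. *$\big|\mathbb E\langle m_t,S^*_t\rangle-\sum_i\mathbb E\langle\Gamma_tZ^i_t,Z^{*i}_t\rangle\big|\lesssim\log N$.*

*Proof.* Define
$$
C_t=\sum_i\mathbb E[Z^i_tZ^{i\top}_t\mid\mathcal F_{t-1}],\qquad C^*_t=\sum_i\mathbb E[Z^{*i}_tZ^{i\top}_t\mid\mathcal F_{t-1}].
$$
For a fixed public history, the $i$th summand of $C_t$ is a bounded function of $\xi^i_{<t}$, and the mean of $C_t$ is $\Sigma_t-\sigma^2I$. Condition on $\omega$, apply Hoeffding's inequality to each entry, and take a union bound over the at most $N^{Td}$ signal histories. By the choice of $\sigma$, the event
$$
0\preceq\Sigma_t-C_t\preceq2\sigma^2I\tag{2}
$$
has probability at least $1-1/N$, however the earlier signals were chosen. This event belongs to $\mathcal F_{t-1}$.

When (2) holds, apply the central limit theorem conditionally on $\mathcal F_{t-1}$. It couples $(S_t,S^*_t)$ with a Gaussian pair $(G,G^*)$ of the same covariance, at expected distance $O(\log N)$. Draw an independent $G_0\sim\mathcal N(0,\Sigma_t-C_t)$ and set
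$$
\gamma=\Sigma_t^{-1/2}(G+G_0).
$$
When (2) fails, let $\gamma$ be an independent standard Gaussian. In both cases put $\zeta_t=q(\gamma)$.

Given $\mathcal F_{t-1}$, the vector $\gamma$ is standard Gaussian, and its construction does not use $\omega_t$. This proves claim 1. The failure of (2) contributes $O(1)$ to the other two claims.

Claim 2 follows from the coupling, the bound $\mathbb E|G_0|\lesssim\sigma$, and (1) together with $\|\Sigma_t\|\lesssim N$.

For claim 3, on (2) we have $\mathbb E[G^*\mid\mathcal F_{t-1},\gamma,\omega_t]=C^*_t\Sigma_t^{-1/2}\gamma$. By (1),
$$
\mathbb E[\langle m_t,G^*\rangle\mid\mathcal F_{t-1}]=\operatorname{tr}(C^*_t\Gamma_t^\top)=\sum_i\mathbb E[\langle\Gamma_tZ^i_t,Z^{*i}_t\rangle\mid\mathcal F_{t-1}].
$$
Replacing $G^*$ by $S^*_t$ changes the left side by $O(\log N)$. ∎

**Remark (Martingale prices).** By claim 1, the public history has the same law as under $\mathbb Q$, and $m_t=\mathbb E[\lambda\mid\mathcal F_t]$. The price forecasts are exact martingales, even to an observer who sees every product.

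## 6 Optimality Results

We show that no centralized policy earns much more than $\hat J$, and then that a short broadcast earns almost $\hat J$. Both arguments rest on the same observation: reacting to public news is worth only $O(A)$ in total, so the errors associated with that reaction are of order about $\sqrt A$.

**Lemma 4.** $J^*\le\hat J+O(\sqrt{A\log N})$.

*Proof.* We may assume $J^*\ge\hat J$. Take an optimal deterministic centralized policy $x^*$, with outcomes $X^{*i}$ and total $X^*$. Let $\mathcal G_{t-1}$ be generated by $(\xi_{<t},\omega_{<t})$, and set
$$
\mu^i_t=\mathbb E[X^{*i}\mid\mathcal G_{t-1},\xi^i_t],\qquad Z^{*i}_t=\mu^i_t-\mathbb E[X^{*i}\mid\mathcal G_{t-1}].
$$
Generate signals by Lemma 3 with these vectors. The policy $x^*$ ignores the signals.

*Step 1: price bounds.* By (E1), $\Psi(X^*-K)\le\Psi(Y-K)+\langle\lambda,X^*-Y\rangle$. Therefore
$$
J^*\le\bar c+\mathbb E\langle\lambda,X^*\rangle.\tag{3}
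$$
Apply the same inequality on a public path that agrees with $h_{t-1}$ and is independently redrawn afterwards. Its capacity vector $K'$ has the law of $K$, so $\mathbb E|K-K'|\le2\Delta$. Averaging over the redrawn part gives
$$
J^*\le\bar c+\mathbb E\langle m_{t-1},X^*\rangle+2\Delta.\tag{4}
$$

*Step 2: single-product values.* For $t\ge1$, hold the realized decisions $x^{*i}_{<t}$ fixed. Let $v^i_t$ be the maximum of
$$
\mathbb E^{\mathbb Q}[\langle\lambda+\eta^i,X^i\rangle\mid\xi^i_{\le t},h_t]
$$
over feasible plans for periods $t,\dots,T$, where $X^i$ here denotes the resulting outcome.

One such continuation is $\mathbb E[x^{*i}\mid\mathcal G_{t-1},\xi^i]$. It is feasible by convexity. It is non-anticipating because it averages only over processes independent of $\xi^i$. It uses no future public information, so its value at the price $\lambda$ is $\langle m_t,\mu^i_t\rangle$. Consequently
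$$
R^i_t:=v^i_t-\langle m_t,\mu^i_t\rangle\ge-n^i_t,\qquad\text{where}\quad n^i_t=\mathbb E^{\mathbb Q}\big[|\eta^i|\mid\xi^i_{\le t},h_t\big].\tag{5}
$$
We also have $|R^i_t|\le3$.

Given $\mathcal F_{t-1}$, these variables are functions of $(\xi^i_t,\omega_t,\zeta_t)$. Write $\mathbb E^\circ$ for the expectation in which $\zeta_t$ is replaced by an independent uniform draw. Under $\mathbb E^\circ$, this triple follows its transition law under $\mathbb Q$. Define
$$
V_t=\sum_i\mathbb Ev^i_t,\qquad V^\circ_t=\sum_i\mathbb E^\circ v^i_t .
$$
Then
$$
V^\circ_t\le V_{t-1},\qquad \sum_i\mathbb E\langle\lambda+\eta^i,X^{*i}\rangle\le V_T.\tag{6}
$$
For $t=1$ the first inequality follows from (E2). For $t>1$ it holds because playing $x^{*i}_{t-1}$ and then continuing optimally is allowed in the definition of $v^i_{t-1}$. The second holds because $x^{*i}_T$ is allowed in the definition of $v^i_T$.

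*Step 3: dependence on the signal.* By the definition of $\mu^i_t$ and claim 1 of Lemma 3,
$$
\sum_i\mathbb E^\circ\langle m_t,\mu^i_t\rangle=\mathbb E\langle m_{t-1},X^*\rangle,\qquad 
\sum_i\mathbb E\langle m_t,\mu^i_t\rangle=\mathbb E\langle m_{t-1},X^*\rangle+\mathbb E\langle m_t,S^*_t\rangle .
$$
Apply Lemma 1 to the $R^i_t$, conditionally on $(\mathcal F_{t-1},\omega_t)$, with $\mathcal Y=\mathcal Z$. Since $\zeta_t$ is conditionally uniform, (6) gives, for $0<s\le1/3$,
$$
V_t-V_{t-1}\le V_t-V_t^\circ\le\mathbb E\langle m_t,S^*_t\rangle+3s\sum_i\mathbb E^\circ|R^i_t|+\frac{d\log N}{s}.\tag{7}
$$

*Step 4: applying (7) twice.* First take $s=\sqrt{\log N/N}$. Using $|R^i_t|\le3$ and $\mathbb E|S^*_t|\le2\sqrt N$, we find $V_t\le V_0+O(A)$ for all $t$. By (4), (6) and Lemma 2,
$$
\sum_i\mathbb E^\circ R^i_t=V^\circ_t-\mathbb E\langle m_{t-1},X^*\rangle\le\hat J-J^*+O(A)\le O(A).
$$
For fixed $h_t$, the $n^i_t$ are independent and lie in $[0,1]$. By Lemma 2 their means sum to at most $\sqrt{NTd}$. Lemma 1 with $s=1$, applied over all signal histories given $\omega$, yields $\sum_i\mathbb E^\circ n^i_t\lesssim\sqrt N$. Since (5) implies $|R^i_t|\le R^i_t+2n^i_t$, we obtain
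$$
\sum_i\mathbb E^\circ|R^i_t|\lesssim A .
$$
Now take $s=\sqrt{\log N/A}$ in (7) and sum over $t$:
$$
V_T\le V_0+\sum_t\mathbb E\langle m_t,S^*_t\rangle+O(\sqrt{A\log N}).\tag{8}
$$

*Step 5: cancellation.* The vector $\Gamma_tZ^i_t$ is determined by $(\mathcal F_{t-1},\xi^i_t)$ and has mean zero given $\mathcal F_{t-1}$. Hence
$$
\sum_i\mathbb E\langle\eta^i,X^{*i}\rangle=\sum_{i,t}\mathbb E\langle\Gamma_tZ^i_t,Z^{*i}_t\rangle .
$$
By claim 3 of Lemma 3, this equals the sum in (8) up to $O(\log N)$. Combining (3), (6) and (8),
$$
J^*\le\bar c+V_T-\sum_i\mathbb E\langle\eta^i,X^{*i}\rangle\le\bar c+V_0+O(\sqrt{A\log N}).
$$
Lemma 2 and $\sigma\lesssim\sqrt A$ finish the proof. ∎

To attain $\hat J$ we must handle one more source of error. If every product follows its equilibrium plan, telescoping gives
$$
\sum_iX^i=\bar X_T+\sum_tS_t+\sum_te_t,\qquad e_t=\sum_ig^i_t-(\bar X_t-\bar X_{t-1}).\tag{9}
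$$
The signals account for $S_t$ but not for $e_t$. When many products are nearly indifferent, $e_t$ can be of order $\sqrt N$. We cancel it by reserving a small fraction of each product's decision for a second message.

**Lemma 5.** *Some mechanism with at most $N^{4d}$ messages per period has value at least $\hat J-O(\sqrt{A\log N})$.*

*Proof.* Let $\varepsilon=\sqrt{\log N/A}$, so that $T\varepsilon\le1$. Let
$$
f^{i,t}=\mathbb E^{\mathbb Q}[x^i\mid\xi^i,h_t]
$$
be the equilibrium plan averaged over public news after period $t$. It is a feasible plan, its outcome is $M^i_{T,t}$, and it agrees with $x^i$ through period $t$.

*The mechanism.* Let $\psi$ clip a real number to $[-\frac12,\frac12]$. In period $t$ the coordinator sends the signal $\zeta_t$ of Lemma 3. It also sends a point $\beta_t$ of the grid $N^{-1}\mathbb Z^d\cap[-N,N]^d$ that minimizes the norm of
$$
r_t=(1-T\varepsilon)e_t+\varepsilon\sum_i\theta^i_tg^i_t,\qquad\text{where}\quad \theta^i_t=\psi(\langle\beta_t,g^i_t\rangle).
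$$
There are $N^d(2N^2+1)^d\le N^{4d}$ possible messages. Product $i$ computes $\theta^i_t$ from its own history and the public information, and plays
$$
(1-T\varepsilon)x^i+\varepsilon\sum_{t=1}^T\Big[(\tfrac12+\theta^i_t)f^{i,t}+(\tfrac12-\theta^i_t)f^{i,t-1}\Big].\tag{10}
$$
This is a convex combination of feasible decisions. It is non-anticipating because $f^{i,t}$ and $f^{i,t-1}$ agree before period $t$, so $\theta^i_t$ is not needed earlier.

*Bounding $r_t$.* Fix a public history and a unit vector $v$, and put $y_i=\langle v,g^i_t\rangle$. These variables are independent, and $\langle v,e_t\rangle=\sum_i(y_i-\mathbb Ey_i)$. In Lemma 1 take $f_i=y_i-\frac\varepsilon2|y_i|$ and $s=\varepsilon/16$. As $f_i^2\le8|y_i|$, we have
$$
W\ge\langle v,e_t\rangle-\frac\varepsilon2\sum_i|y_i| .
$$
Given $\omega$, apply the tail bound over all signal histories and a $1/N$-net of the unit sphere with at most $(3N)^d$ points. Passing from the net to the sphere changes the right side by at most 5. So there is a number $\tau$ with $1\le\tau\lesssim\varepsilon^{-1}\log N$ such that, with probability at least $1-1/N$,
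$$
|\langle v,e_t\rangle|\le\frac\varepsilon2\sum_i|\langle v,g^i_t\rangle|+\tau|v|\qquad\text{for all }v\in\mathbb R^d.\tag{11}
$$

Suppose (11) holds. Let $H(u)=\int_0^u\psi$, a convex function with $H(u)\ge|u|/2-1/8$, and consider
$$
F(\beta)=\varepsilon\sum_iH(\langle\beta,g^i_t\rangle)+(1-T\varepsilon)\langle\beta,e_t\rangle+2\tau|\beta| .
$$
We have $F(0)=0$, while (11) gives $F(\beta)\ge\tau|\beta|-\varepsilon N/8$. Thus $F$ has a minimizer of norm at most $N/8$. Its first-order condition says that the corresponding residual has norm at most $2\tau$. Rounding to the grid changes the residual by at most $4\sqrt d$.

If (11) fails, the choice $\beta_t=0$ gives $|r_t|\le4N$. Altogether, $\mathbb E|r_t|\lesssim\varepsilon^{-1}\log N$.

*The value.* By (9), the total outcome of (10) is
$$
(1-T\varepsilon)Y+\frac\varepsilon2\sum_t(\bar X_t+\bar X_{t-1})+\sum_tE_t,\tag{12}
$$
where
$$
\begin{aligned}
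E_t={}&(1-T\varepsilon)(S_t-\Sigma_t^{1/2}\zeta_t)+r_t\\
&+\frac\varepsilon2\sum_i\big(M^i_{T,t}-M^i_{0,t}+M^i_{T,t-1}-M^i_{0,t-1}\big)+\varepsilon\sum_i\theta^i_t\big(M^i_{T,t}-M^i_{T,t-1}-g^i_t\big).
\end{aligned}
$$
For each fixed public history, the first sum on the second line has independent, centered, bounded terms. Lemma 1, applied to each coordinate over all signal histories, bounds its expected norm by $O(\sqrt{N\log N})$. The terms of the last sum are independent and centered given $\mathcal F_t$, so its expected norm is $O(\sqrt N)$. With Lemma 3,
$$
\mathbb E|E_t|\lesssim\sigma+\varepsilon^{-1}\log N+\varepsilon A\lesssim\sqrt{A\log N}.
$$
Next, $\bar X_t$ is a conditional expectation of $\bar X_T$, and $\mathbb E|Y-\bar X_T|\lesssim\sqrt N$. Jensen's inequality gives
$$
\mathbb E\Psi(\bar X_t-K)\ge\mathbb E\Psi(\bar X_T-\mathbb EK)-\Delta\ge\hat J-O(A).
$$
The weights on $Y$ and the $\bar X_t$ in (12) are nonnegative and sum to one. Since $\Psi$ is concave and 1-Lipschitz, the value is at least
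$$
\hat J-O(\varepsilon A)-\sum_t\mathbb E|E_t|\ge\hat J-O(\sqrt{A\log N}).\qquad∎
$$

**Theorem 1.** *Every problem of Section 3 has a mechanism with $B=\lceil4d\log_2N\rceil$ bits per period and loss at most*
$$
\mathrm{poly}(T,d)\,\sqrt{\big(\sqrt{N\log N}+\Delta\big)\log N}.
$$
*For the inventory problem of Section 4 the same bound holds with $d=2T+1$ and an additional factor $1+\rho$. In particular, when the capacity curve is known in advance, the loss is at most $(1+\rho)\,\mathrm{poly}(T)\,N^{1/4}(\log N)^{3/4}$.*

*Proof.* Combine Lemmas 4 and 5. In the inventory problem, outcomes have norm at most $\mathrm{poly}(T)$, and the payoff is $(1+\rho\sqrt{2T})$-Lipschitz in their sum. Rescale accordingly. ∎

**Corollary (Hard limits).** *Suppose the retailer may turn away deliveries and discard stock without a refund, and all weights are at least $w_0>0$. Require both the mechanism and the centralized policy to respect every limit on every sample path. The inventory bound of Theorem 1 then holds with $\rho=1/w_0$ and $O(\log N)$ additional bits per period.*

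*Proof.* The additional decisions preserve convexity, and the penalized optimum is at least the hard-constrained optimum. Run the penalized mechanism as a virtual system, with accepted deliveries $J^i_t$ and stocks $I^i_t$. In period $t$, announce the largest multiples $\alpha_t,\alpha'_t\in[0,1]$ of $1/N$ that scale the virtual inbound and storage loads, respectively, to within their limits.

Each product places its virtual order and accepts $\alpha_tJ^i_t$. It makes as much of its virtual sale as it can, and keeps its remaining stock up to $\alpha'_tI^i_t$. Consider its cumulative missed sales plus its stock shortfall, both relative to the virtual system. This quantity grows by at most $(1-\alpha_t)J^i_t+(1-\alpha'_t)I^i_t$ in period $t$. The total revenue lost is therefore at most $w_0^{-1}$ times the virtual overflow, plus $\mathrm{poly}(T)/w_0$ for rounding. The first of these amounts was already charged in the penalized objective. ∎

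## 7 Lower Bounds

Apart from $N$, $T$, $B$, $\Delta$ and the inventory primitives, the notation in this section is local to it.

All our instances have the following form. Each product has zero lead time, inbound weight 1, storage weight 0 and no initial stock. It has one unit of demand in the last period and none earlier. The selling price and the overflow charge both equal $P$, and we divide all monetary amounts by $P$ at the end. A product is described by its margins $r_t=P-c_t\in[0,P]$. Margins that we do not specify are zero, and limits that we do not specify never bind.

It never helps to overflow or to buy more than one unit. Once all margins and limits are known, the best continuation therefore solves a transportation problem. We repeatedly use the fact that every atom of $\mathrm{Bin}(n,\frac12)$ is at most $n^{-1/2}$.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $0\le\Delta\le N$ and $B+2\le c(\sqrt N+\Delta)^{1/10}$. There is an inventory instance with $T=3$, $\rho=1$ and revision size at most $\Delta$ on which every $B$-bit mechanism loses at least*
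$$
\frac{c\,(\sqrt N+\Delta)^{1/2}}{(B+2)^7}.
$$

In the construction, a period-2 shock selects one of $B+2$ scenarios. The period-3 price in each scenario depends on a different group of products, whose private data are already known in period 1. Correct period-1 orders require one bit for every scenario.

*Proof.* Put $M=B+2$, $P=6M$ and $N_0=\lfloor N/3\rfloor$.

*The shock.* We define a variable $W\in\{0,\dots,N_0\}$ that is revealed in period 2.

- If $\Delta\le\sqrt N$, set $K^2_2=N_0$. Include $N_0$ *rush* products, each of which learns in period 2 from a fair coin whether $r_2=5M$ or $r_2=0$. Let $W$ be the capacity left after serving those with $r_2=5M$, and let $A_0=\sqrt{N_0}$.
- If $\Delta>\sqrt N$, let $A_0=\lfloor\Delta/3\rfloor$. Let $K^2_2=W$ be uniform on $\{0,\dots,A_0-1\}$ and announced publicly in period 2.

In both cases the revision size is at most $\Delta$, the atoms of $W$ are at most $1/A_0$, and $A_0=\Omega(\sqrt N+\Delta)$. Set
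$$
n=\Big\lfloor\frac{A_0}{192M^4}\Big\rfloor,\qquad m=\Big\lfloor\frac{\sqrt n}{36M^3}\Big\rfloor,\qquad D=M(8M+1)m,\qquad K^2_3=Mn+\frac n2 .
$$
For small enough $c$ we have $m\ge1$. Also $D\le\sqrt n/(4M)$.

Let $q_0=N_0$ and $q_M=0$. For $0<l<M$, let $q_l$ be the least integer with $\mathbb P(W\le q_l)\ge1-l/M$. For $1\le l\le M$, *scenario $l$* is the event
$$
q_l+2Mn\le W\le q_{l-1}.
$$
The scenarios are disjoint, and their probabilities satisfy $\pi_l\ge\frac1M-\frac{2Mn}{A_0}\ge\frac1M-\frac1{96M^3}$. So $\pi_l\ge1/(2M)$, and the probability that no scenario occurs is at most $1/(96M^2)$.

*The products.* For each $k=1,\dots,M$, include the following groups.

| Group | Size | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| Early level $k$ | $q_{k-1}-q_k$ | $0$ | $4k$ | $0$ |
| Late level $k$ | $n$ | $0$ | $0$ | $k$ |
| Switchers $k$ | $n$ | $0$ | $2M+3k-1$ or $2M+3k+2$ | $2M$ |
| Deciders $(k,j)$, $0\le j\le8M$ | $m$ each | $\alpha_k-\frac j{8M}$ | $2M+3k-1$ | $2M$ |

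Here
$$
\alpha_k=\sum_{l<k}\pi_l(2M+3k-1-4l)+\sum_{l\ge k}\pi_l(2M-l+1)\in[1,5M].
$$
Each switcher's $r_2$ is set by a fair coin, revealed privately in period 1. There are $D$ deciders, and they have no private information. We have used at most $2N_0+2Mn+D\le N$ products; give the rest zero margins.

Let $S_k$ count the switchers in group $k$ with the lower margin. Put $s_k=1$ if $S_k>n/2$, and $s_k=0$ if $S_k\le n/2-D$. Call the period-1 data *clear* if one of these holds for every $k$. The data fail to be clear with probability at most $MD/\sqrt n\le1/4$. Each pattern $s\in\{0,1\}^M$ has probability at most $2^{-M}$.

*Prices.* Fix clear data and the deciders' period-1 orders $x\in[0,1]^D$, and suppose no other product orders in period 1. We claim that in scenario $l$, for every $x$, optimal inbound prices for periods 2 and 3 are
$$
(\lambda_2,\lambda_3)=(4l,\ l-1+s_l).\tag{13}
$$
At these prices $\lambda_2-\lambda_3\in\{3l,3l+1\}$, and all switchers and deciders have positive surplus. The switchers that prefer period 3 are those in groups $k<l$ and the $S_l$ low-margin members of group $l$. The deciders add a period-3 load $y\in[0,D]$. The capacity left for the late levels is
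$$
(M-l+1)n+(n/2-S_l-y).
$$
If $s_l=1$, the last bracket lies in $[-n,0]$. We serve the late levels above $l$ in full and level $l$ in part. If $s_l=0$, the bracket lies in $[0,n/2]$. We serve levels $l,\dots,M$ in full and level $l-1$ in part; when $l=1$, the remainder is left idle at price zero.

In period 2, switchers and deciders use at most $2Mn$ units. After they and any high-margin rush products are served, the remaining capacity lies in $[q_l,q_{l-1}]$. We serve the early levels above $l$ in full and level $l$ in part. This allocation and the prices (13) satisfy complementary slackness, which proves the claim.

*The value of early orders.* Let $\Phi(x)$ be the expected payoff given the period-1 data, with an optimal centralized continuation. Within a scenario, the dual solution does not depend on $x$. Each unit ordered early therefore earns $r_1$ and forgoes the surplus $\max(r_2-\lambda_2,r_3-\lambda_3)$. Averaging over scenarios gives
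$$
\Phi(x)=\text{const}+\sum_{k,j}\ \sum_{i\in(k,j)}x_i\Big(F_k(s)-\frac j{8M}\Big)+\mathcal R(x),\qquad F_k(s)=\sum_{l\ge k}\pi_ls_l .
$$
The remainder $\mathcal R$ comes from the event that no scenario occurs. It is Lipschitz for the $\ell_1$ norm with constant at most $P/(96M^2)=1/(16M)$.

Early orders by other products earn nothing and only remove later options. So the centralized optimum earns $\max\Phi$, while a mechanism whose deciders choose $x$ earns at most $\Phi(x)$.

*Counting.* Call $x$ *acceptable* for a pattern $s$ if $\max\Phi-\Phi(x)<m/(32M)$ for some clear data with that pattern. Let $s\ne s'$, and let $k$ be the last index at which they differ. Then $|F_k(s)-F_k(s')|=\pi_k\ge1/(2M)$. Some grid point $j/(8M)$ lies between these two numbers, at distance at least $1/(8M)$ from both.

The deciders $(k,j)$ should then order 1 under one pattern and 0 under the other. Moving their orders toward the correct endpoint gains at least $1/(16M)$ per unit. On this group, any $x$ is at $\ell_1$ distance at least $m/2$ from one of the two endpoints. Hence no $x$ is acceptable for two patterns.

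Fix the mechanism's randomness. The vector $x$ is a function of the first message, so it takes at most $2^B$ values. The probability that the data are clear and $x$ is acceptable for their pattern is at most $2^{B-M}=1/4$. With probability at least $1/2$, the conditional loss is therefore at least $m/(32M)$, and it is never negative. Dividing by $P$, the loss is at least $m/(384M^2)=\Omega(\sqrt{A_0}/M^7)$. ∎

Idle periods extend the construction to any $T\ge3$. Fix such a $T$ and take $\rho=1$. For every $\Delta\le N$ and every bandwidth with $\lceil4(2T+1)\log_2N\rceil\le B\le N^{o(1)}$, Theorems 1 and 2 give
$$
\sup_{\substack{\text{instances with}\\ \text{revision size}\,\le\,\Delta}}\ \ \inf_{B\text{-bit mechanisms}}\ \text{loss}\ =\ (\sqrt N+\Delta)^{1/2}\,N^{\pm o(1)} .
$$

The next result shows that reaching the exponent $1/4$ requires order $\log N$ bits.

**Proposition 1.** *If $2^B\le\frac16\sqrt{\lfloor N/2\rfloor}$, there is an instance with $T=1$ and $\Delta=0$ on which every $B$-bit mechanism loses $\Omega(2^{-B}\sqrt N)$.*

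*Proof.* Let $P=2$, and let the inbound limit be $N_0=\lfloor N/2\rfloor$. Take $N_0$ products whose margin is 2 or 0 according to a fair coin, and $N_0$ products with margin 1. Let $W$ count the coins giving margin 0. If the margin-1 products order $y$ in total, the loss is at least $|y-W|$.

With the mechanism's randomness fixed, $y$ takes at most $2^B$ values. Put $r=\sqrt{N_0}/(6\cdot2^B)\ge1$. The probability that $W$ is within $r$ of one of these values is at most $2^B(2r+1)/\sqrt{N_0}\le1/2$. ∎

Finally, call a mechanism *certainty-equivalent* if the coordinator announces a nonnegative price path in each period, and each product takes a decision that would be optimal if that path were certain. Price-based MPC with such buyers is an example. We allow the announcements to have unlimited precision and let the coordinator break all ties.

**Proposition 2.** *For all large $N$, there is an instance with $T=2$ and $\Delta=0$ on which every certainty-equivalent mechanism loses $\Omega(\sqrt N)$.*

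*Proof.* Let $P=32$, take an odd $N_0\in[N/4,N/2]$, and set $K^2_2=N_0/2$. Include $N_0$ rush products, each of which learns in period 2 from a fair coin whether $r_2=32$ or $r_2=0$. Add three groups of $m=\lfloor\sqrt{N_0}/144\rfloor$ products, with
$$
(r_1,r_2)=(5,8),\quad(7,16),\quad(13,24).
$$
With probability $1/2$, rush orders fill period 2. With probability at least $1/2-1/48$, they leave room for all three groups. Whatever the other period-1 orders are, the marginal value of waiting thus lies in $[r_2/2-1/2,\ r_2/2]$. The first and third groups should order early, and the second should wait. Each unit on the wrong side costs at least $1/2$.

Given an announced path, let $f(r)=\lambda_1+(r-\lambda_2)_+$. A product orders its whole unit early if $f(r_2)<r_1$, and orders nothing early if $f(r_2)>r_1$. To avoid placing an entire group on the wrong side, the coordinator needs
$$
f(8)\le5,\qquad f(16)\ge7,\qquad f(24)\le13 .
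$$
The first two inequalities force $\lambda_2<16$. Then $f(24)=f(16)+8\ge15$, which contradicts the third. After dividing by $P$, the loss is at least $m/64$. ∎

## 8 Conclusion and Discussion

We determined the exponent of the profit lost by coordinating independent products through short broadcasts. It is $1/4$ when the capacity curve is known, and it rises to $1/2$ as capacity revisions grow to order $N$. A mechanism built on martingale price forecasts attains it, provided that buyers optimize against the price process. This gives a reason to train buying policies on fluctuating prices.

Several questions remain. Our construction uses a fixed point and exact conditional distributions, and we do not know whether a comparable mechanism can be learned efficiently from historical data. We have not optimized the dependence on $T$ or the power of $B$. The upper bound allows common shocks to capacity but does not cover common shocks to demand.
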